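# The Price of Revealing Only the Optimal Arm in Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse bandit methods rest on the premise that a demonstrator who is still learning reveals more than one who already knows the optimal arm. We ask whether this is forced. Say that a demonstrator has leakage $\eta$ if any two reward parameters with a common optimal arm produce action sequences within total variation distance $\eta$. For every compact action set, we show that vanishing leakage is compatible with sublinear regret exactly when having a common optimal arm is a transitive relation. We then determine the least regret at leakage $\eta=e^{-L}$ for action sets that are smooth apart from finitely many vertices. Up to constants and the trivial cap $T$, it is $d\sqrt T+dL$ on the sphere, $\sqrt{TL}$ on a lens, and $T^{2/3}L^{1/3}$ on a ball with a spike. On a $\gamma$-net of the sphere it is $\sqrt T+L+T\gamma^2/\eta^2$. In particular, a rate-optimal demonstrator on the sphere can defeat every inverse estimator that sees up to $e^{\sqrt T}/2$ demonstrations, and this exponent has the best possible order for its leakage. The upper bounds use a Brownian motion stopped at a square-root boundary. The lower bounds use analytic continuation.

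## 1 Introduction

**Inverse Reinforcement Learning** (IRL) infers a reward function from behavior. Optimal behavior is consistent with many reward functions [Ng and Russell, 2000], so Guo et al. [2022] proposed watching a bandit algorithm while it explores. Guha et al. [preprint; 2024] carried this program to linear bandits. They estimate the reward parameter $\theta$ from one run of Phased Elimination.

The preprint makes a geometric suggestion. It sets aside action sets such as a ball with a spike, on which a demonstrator could stop exploring and leave the observer little to learn from. It works instead with smooth sets, on which low regret forces exploration in every direction [Banerjee et al., 2022]. This raises a question about the action set itself.

*On which action sets can a demonstrator learn the optimal arm while revealing nothing else, and how much regret does that cost?*

In the worst case over $\theta$, the answer reverses the suggestion. On the sphere, a demonstrator can make its leakage exponentially small and keep the optimal order of regret. On the ball with a spike, every demonstrator with regret $o(T^{2/3})$ has constant leakage.

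Two earlier negative results are closest to ours. Guo et al. [2022] remark that explore-then-commit, with regret $O(T^{2/3})$, prevents reward estimation in multi-armed bandits. Abdel Sadek et al. [2026] show that the no-regret property alone does not determine rewards, using a learner that always plays one fixed arm. Neither work bounds how much every low-regret demonstrator must reveal. Petriconi et al. [2026] recover the internal gap estimates of a particular family of randomized demonstrators. Privacy research has protected other secrets, such as a single reward [Sajed and Sheffet, 2019] or the location of the optimizer [Tsitsiklis et al., 2018; Xu et al., 2021]. We know of no earlier matching bounds for our question.

Several of our ideas have classical roots. Our definition follows the simulation paradigm of Goldwasser et al. [1989]. Our bounds parallel two results on making the power of a test independent of an unknown variance: Dantzig [1940] showed that a fixed sample cannot do it, and Stein [1945] did it with a pilot sample. Square-root boundaries go back to Breiman [1967] and Shepp [1967]. Whitehouse et al. [2022] use Brownian noise paths for privacy, and Polyanskiy and Wu [2019] use complex analysis for total variation bounds.

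**Contributions** Section 2 defines leakage. Section 3 characterizes the action sets on which it can vanish. Section 4 turns any bandit algorithm, including Phased Elimination, into one with small leakage. Section 5 proves a matching lower bound for all demonstrators. Section 6 evaluates the bounds, with the following results. All rates are up to constants and capped at $T$.

| Action set | Least regret at leakage $\eta=e^{-L}$ |
|---|---|
| Unit sphere | $d\sqrt T+dL$ |
| $\gamma$-net of the sphere | $\sqrt T+L+T\gamma^2/\eta^2$ |
| Planar lens | $\sqrt{TL}$ |
| Ball with a spike | $T^{2/3}L^{1/3}$ |
| Fixed polytope | $T$ |

## 2 Preliminary

We describe the bandit model in Section 2.1, leakage in Section 2.2, and the relevant geometry in Section 2.3. Norms are Euclidean and $\mathbb S$ is the unit sphere. Unless stated otherwise, the constants $c,C>0$ and those hidden in $\asymp$ depend only on the action set. Proofs are in the appendices.

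### 2.1 Linear Stochastic Bandits

Let $d\ge2$. The action set $\mathbb A$ is a compact subset of the unit ball that spans $\mathbb R^d$. In round $t\le T$, the demonstrator plays $A_t\in\mathbb A$ and receives
$$X_t=\langle\theta,A_t\rangle+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. The parameter lies in $\Theta=\{\theta:1\le\|\theta\|\le2\}$. A demonstrator is any randomized adaptive policy, and it may depend on $\mathbb A$ and $T$.

Write $\mu^*(\theta)=\max_{a\in\mathbb A}\langle\theta,a\rangle$ and $\Delta_\theta(a)=\mu^*(\theta)-\langle\theta,a\rangle$. The *regret* of a demonstrator is
$$R=\sup_{\theta\in\Theta}R(\theta),\qquad R(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(A_t).$$

### 2.2 Leakage

The observer knows the policy and sees the actions, but not the rewards or the internal randomness. Let $P_\theta$ be the law of $(A_1,\dots,A_T)$, which is defined for every $\theta\in\mathbb R^d$. For nonzero vectors, write $\theta\sim\theta'$ if some arm is optimal for both.

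**Definition 1.** *The leakage of a demonstrator is*
$$\sup\{\mathrm{TV}(P_\theta,P_{\theta'}):\theta,\theta'\in\Theta,\ \theta\sim\theta'\}.$$
*Let $R_T(\eta)$ be the infimum of the regret over demonstrators with leakage at most $\eta$. Write $L=\log(1/\eta)$, and let $R_T^*=R_T(1)$ be the ordinary minimax regret.*

If the leakage is at most $\eta$, anyone who knows an optimal arm can forge a demonstration to within total variation $\eta$. They pick any parameter in $\Theta$ for which that arm is optimal and simulate the policy. Playing one fixed arm shows that $R_T(\eta)\le4T$.

### 2.3 Action Set Details

The *normal cone* of an arm $v$ is the closed convex cone $N(v)=\{\theta:\Delta_\theta(v)=0\}$. We call $v$ a *vertex* if $N(v)$ has nonempty interior. Sections 4 and 5 use the following assumption, which Section 3 does not need.

**Assumption 1.** *The convex hull of $\mathbb A$ contains a ball of radius $b>0$ about the origin. Every arm that is optimal for two different unit vectors is a vertex. There are finitely many vertices, possibly none, and their normal cones pairwise meet only at the origin.*

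Under this assumption, $\theta\sim\theta'$ exactly when the two vectors lie on one ray or in one vertex cone. The price of hiding depends on how quickly a vertex becomes a bad arm outside its cone.

**Definition 2.** *For $\rho>0$, let*
$$\omega(\rho)=\max\{\Delta_u(v):\ v\text{ a vertex},\ u\in\mathbb S,\ \mathrm{dist}(u,N(v))\le\rho\},$$
*with $\omega=0$ if there is no vertex. Put*
$$\Phi(T,L)=\inf_{0<\rho\le1}\Big\{\frac L{\rho^2}+T\omega(\rho)\Big\}.$$
*We call $\omega$ doubling if $\omega(2\rho)\le K\omega(\rho)$ for some $K\ge1$ and all $\rho>0$.*

## 3 Properties of Action Sets That Allow Hiding

A low-regret demonstrator must behave differently under parameters that call for different arms. We record the standard form of this fact.

**Lemma 1.** *If $\Delta_\theta(a)+\Delta_{\theta'}(a)\ge g$ for every arm $a$, then $R(\theta)+R(\theta')\ge gT(1-\mathrm{TV}(P_\theta,P_{\theta'}))$.*

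Suppose $\theta\sim\theta''\sim\theta'$ but $\theta\not\sim\theta'$. Small leakage makes $P_\theta$ and $P_{\theta'}$ close, while low regret pushes them apart. This is the only obstruction.

**Theorem 1. Feasibility.** *Let $\mathbb A$ be any action set as in Section 2.1.*

1. *If $\sim$ is transitive, then $R_T(\eta_T)=o(T)$ for some sequence $\eta_T\to0$.*
2. *Otherwise, $R_T(\eta)\ge c(1-2\eta)T$ for all $T$ and $\eta$.*

So the least leakage compatible with sublinear regret is asymptotically either zero or at least $1/2$.

Smooth convex bodies and strictly convex bodies fall in the first case. A set with two vertex cones that share a nonzero vector falls in the second, because interior points of those cones have different unique optimal arms. This includes every polytope, since its finitely many closed vertex cones cover the connected sphere. Among the three action sets in the experiments of Guha et al., the $\ell_2$ and $\ell_5$ balls allow hiding and the $\ell_1$ ball does not.

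## 4 The Hiding Demonstrator

Under Assumption 1, the demonstrator has two things to hide.

1. Along a ray, it must hide the length of $\theta$.
2. Inside a vertex cone, it must hide the position of $\theta$.

The first task is delicate because a longer $\theta$ gives more accurate estimates of the optimal arm, and the observer sees the scatter of those estimates. We want an estimate $Y$ whose *relative* error has a law that does not depend on $\|\theta\|$. We obtain one by adding noise continuously until the apparent signal-to-noise ratio falls to a fixed level.

> **Algorithm 1: Scale-Equivariant Estimate**
>
> **Data:** an integer $k\ge1$. **Result:** $Y\in\mathbb R^d$.
>
> 1. Set $s_0=1/(4k)$. Play a fixed basis of arms on a fixed schedule to obtain $\bar\theta\sim\mathcal N(\theta,s_0I)$.
> 2. For $s\ge s_0$, let $Y_s=\bar\theta+W_{s-s_0}$, where $W$ is an independent standard Brownian motion.
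> 3. Let $\tau$ be the first $s\ge s_0$ with $\|Y_s\|^2\le ks$, or $16/k$ if that is earlier. Return $Y=Y_\tau$.

The stopping rule respects Brownian scaling. The only failure comes from the fixed times $s_0$ and $16/k$, and these matter with exponentially small probability.

**Lemma 2. Equivariance.** *For any action set, Algorithm 1 uses at most $Ck$ rounds. On $\mathbb S$ it uses $4dk$ rounds. Let $\theta$ and $\theta'=\alpha O\theta$ lie in $\Theta$, where $\alpha>0$ and $O$ is orthogonal. Their outputs $Y,Y'$ can be coupled so that, for each $0<x\le1/2$,*
$$Y'=\alpha OY\quad\text{and}\quad\|Y-\theta\|<x\|\theta\|$$
*hold except with probability at most $p(x):=2^{d/2}e^{-kx^2/16}$.*

Dividing later rewards by $\|Y\|$ now removes the length of $\theta$ from the problem. For the second task, we commit to a vertex whenever $Y$ is within a margin of its cone. Fix $\rho_0\in(0,1/4]$ such that no unit vector is within $\rho_0$ of two vertex cones.

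> **Algorithm 2: Hiding Demonstrator**
>
> **Data:** a demonstrator $\pi$, a margin $\rho\le\rho_0$, a level $\eta\le1/4$. **Result:** $A_1,\dots,A_T$.
>
> 1. Run Algorithm 1 with $k=\lceil64(L+d)/\rho^2+256\log T\rceil$.
> 2. If $\mathrm{dist}(Y,N(v))\le\rho\|Y\|$ for a vertex $v$, play $v$ in all remaining rounds.
> 3. Otherwise set $\lambda=\min\{2,\,3/(2\|Y\|)\}$ and start $\pi$. Play each arm it requests four times, obtaining the average reward $\bar X$. Report $\lambda\bar X+\sqrt{1-\lambda^2/4}\,\zeta$ to $\pi$, where $\zeta$ is a fresh standard Gaussian.
>
> Stop when $T$ rounds have been played.

In step 3, $\pi$ faces an ordinary bandit with parameter $\lambda\theta$ and unit noise.

**Lemma 3.** *Under Assumption 1, Algorithm 2 has leakage at most $\eta$ for every choice of $\pi$.*

A small margin requires a long first stage, and a large margin commits to bad vertices. The quantity $\Phi$ balances these two costs.

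**Theorem 2. Upper Bound.** *Let Assumption 1 hold and let $0<\eta\le1/4$. If $\eta\le1/T$ or $\omega$ is doubling, then*
$$R_T(\eta)\le C\big(R_T^*+\Phi(T,L)+\log T\big).$$

## 5 Information-Theoretic Lower Bound

A two-point comparison cannot detect the difference between leakage $1/100$ and leakage $e^{-100}$. We instead use the fact that the probability of an event is an analytic function of $\theta$. If this function is nearly constant on a segment, it stays nearly constant beyond the segment, unless the demonstrator has explored heavily in that direction.

**Lemma 4. Continuation.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta<1$ and $\theta,w\in\mathbb R^d$. Let $E$ be an event determined by $A_1,\dots,A_n$ on which $\sum_{t\le n}\langle w,A_t\rangle^2\le c_0L$. If*
$$|P_{\theta+sw}(E)-P_\theta(E)|\le\eta\quad\text{for all }s\in[0,1],$$
*then $|P_{\theta-w}(E)-P_\theta(E)|\le1/8$.*

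We first continue along a ray to the origin. For some parameter, a demonstrator with small leakage must then spend about $dL$ rounds behaving much as it would if the rewards were pure noise.

**Lemma 5. Cost of Hiding the Length.** *Suppose the convex hull of $\mathbb A$ contains the ball of radius $b$ about the origin. For $0<\eta<1$ and an absolute constant $c$,*
$$R_T(\eta)\ge cb\min\{T,dL\}.$$

In particular, zero leakage forces linear regret on every such action set.

Next we continue across the boundary of a vertex cone. Deep inside the cone, low regret limits exploration. Small leakage carries this behavior to the boundary, and Lemma 4 carries it a distance of order $\sqrt{L/R}$ further. Every demonstrator is therefore forced to use a margin like the one in Algorithm 2.

**Lemma 6. Cost of a Vertex.** *Under Assumption 1, there are $\rho_1\in(0,1]$ and $c_1>0$ such that every demonstrator with leakage at most $\eta\in(0,1/4]$ and regret $R$ satisfies*
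$$T\omega(\rho)\le CR\qquad\text{whenever }\rho\le\rho_1\text{ and }\rho^2R\le c_1L.$$

The proof invokes the leakage bound only for parameters with the same optimal arm and the same optimal reward. Lemma 6 therefore holds even if $\mu^*$ is public, as Guha et al. assume.

**Theorem 3. The Price of Hiding.** *Under Assumption 1, for all $T$ and $0<\eta\le1/4$,*
$$R_T(\eta)\ge c\min\{T,\ R_T^*+\Phi(T,L)\}.$$
*If also $\eta\le1/T$, then*
$$R_T(\eta)\asymp\min\Big\{T,\ R_T^*+\inf_{0<\rho\le1}\Big(\frac{\log(1/\eta)}{\rho^2}+T\omega(\rho)\Big)\Big\}.$$

## 6 Examples

### 6.1 The Sphere

A smooth body has $\omega=0$ and $\Phi=L$, so the price of hiding is additive. For the sphere we also obtain the dependence on dimension.

**Theorem 4.** *For $\mathbb A=\mathbb S$ and all $d\ge2$, $T\ge1$ and $0<\eta\le1/4$, with absolute constants,*
$$R_T(\eta)\asymp\min\{T,\ d\sqrt T+d\log(1/\eta)\}.$$

The first term is the usual minimax rate [Rusmevichientong and Tsitsiklis, 2010]. Taking $\eta=e^{-\sqrt T}$ preserves that rate. The joint laws of up to $e^{\sqrt T}/2$ independent demonstrations under $u\in\mathbb S$ and under $2u$ are then within total variation $1/2$. Hence every inverse estimator has $\mathbb E\|\hat\theta-\theta\|\ge1/4$ at one of these two parameters. Conversely, when $T/d^2$ is large, regret $O(d\sqrt T)$ forces leakage at least $e^{-O(\sqrt T)}$.

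### 6.2 Corners and Spikes

The *lens* is the intersection of the planar unit discs centered at $(0,\pm1/2)$. The *ball with a spike* is $\{a:\|a\|\le1/2\}\cup\{e_1\}$.

**Corollary 1.** *For $e^{-T}\le\eta\le1/4$, we have $R_T(\eta)\asymp\sqrt{TL}$ on the lens and $R_T(\eta)\asymp T^{2/3}L^{1/3}$ on the ball with a spike.*

The intuition that a spike lets the demonstrator stop exploring is correct when $\theta$ is deep inside its cone. But stopping early is itself informative, because a demonstrator with regret $o(T^{2/3})$ cannot do so near the edge of the cone.

### 6.3 Dense Finite Sets

Guha et al. work with finite sets that closely approximate a smooth boundary. Call $\mathbb A\subset\mathbb S$ a *$\gamma$-net* if distinct arms are at least $\gamma$ apart and every unit vector is within $\gamma$ of an arm.

**Theorem 5.** *For each $d$ there are $\gamma_0,\eta_0>0$ such that, for every $\gamma$-net with $\gamma\le\gamma_0$ and every $0<\eta\le\eta_0$,*
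$$R_T(\eta)\asymp\min\{T,\ \sqrt T+\log(1/\eta)+T\gamma^2/\eta^2\},$$
*with constants depending only on $d$.*

At mesh $\gamma=1/T$, the least leakage compatible with regret of order $\sqrt T$ is therefore of order $T^{-3/4}$.

### 6.4 Scope

The quantitative results use Gaussian noise of known variance and a parameter bounded away from zero. For sets with ridges or infinitely many vertices, Theorem 1 decides feasibility, but we do not determine the rate. If $\eta>1/T$ and $\omega$ is not doubling, our bounds match only up to a factor $\log T$, obtained by applying Theorem 2 at leakage $1/T$.

## References

K. Abdel Sadek, M. Bedaywi, R. Gould, and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

D. Banerjee, A. Ghosh, S. Ray Chowdhury, and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.

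L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.

G. B. Dantzig. On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. *Annals of Mathematical Statistics*, 1940.

S. Goldwasser, S. Micali, and C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM Journal on Computing*, 1989.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. Inverse reinforcement learning for phased elimination of linear stochastic bandits. Preprint.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. *UAI*, PMLR 244:1491–1512, 2024.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

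A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method, with applications to estimating the unseens. arXiv preprint, 2019.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. arXiv:1905.09383, 2019.

L. A. Shepp. A first passage problem for the Wiener process. *Annals of Mathematical Statistics*, 1967.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 1945.

J. N. Tsitsiklis, K. Xu, and Z. Xu. Private sequential learning. arXiv:1805.02136, 2018.

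J. Whitehouse, Z. S. Wu, A. Ramdas, and R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.

J. Xu, K. Xu, and D. Yang. Learner-private convex optimization. arXiv:2102.11976, 2021.

## A Notation Help

| Symbol | Meaning |
|---|---|
| $P_\theta$ | Law of the action sequence |
| $\Delta_\theta(a)$ | Gap of arm $a$, at most $2\Vert\theta\Vert$ |
| $\theta\sim\theta'$ | The parameters have a common optimal arm |
| $\eta$, $L$ | Leakage level and $\log(1/\eta)$ |
| $R_T(\eta)$, $R_T^*$ | Minimax regret with and without the leakage constraint |
| $N(v)$ | Parameters for which $v$ is optimal |
| $\omega(\rho)$ | Largest gap of a vertex within distance $\rho$ of its cone |
| $p(x)$ | Failure probability in Lemma 2 |

## B Technical Lemmas

### B.1 Proof of Lemma 1

On every action sequence, the two cumulative gaps are nonnegative and sum to at least $gT$. Integrate against the measure $\min(P_\theta,P_{\theta'})$, whose mass is $1-\mathrm{TV}(P_\theta,P_{\theta'})$. ∎

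### B.2 Proof of Lemma 2

Let the rows of a matrix $M$ be a basis of arms, and play each one $j=\lceil4k\|M^{-1}\|^2\rceil$ times. The least-squares estimate is Gaussian with mean $\theta$ and covariance $(M^\top M)^{-1}/j\preceq s_0I$. Adding independent Gaussian noise raises the covariance to exactly $s_0I$. On $\mathbb S$, take $M=I$.

We may therefore write $Y_s=\theta+B_s$ for $s\ge s_0$, where $B$ is a standard Brownian motion started at time zero. Put $r=\|\theta\|$ and
$$Z=r^{-1}\sup_{s\le4r^2/k}\|B_s\|.$$
Brownian scaling and Doob's inequality for the submartingale $e^{\|B_s\|^2/4}$ on $[0,1]$ give
$$\Pr(Z\ge x)=\Pr\Big(\sup_{s\le1}\|B_s\|\ge\frac{x\sqrt k}2\Big)\le e^{-kx^2/16}\,\mathbb Ee^{\|B_1\|^2/4}=p(x).$$

Suppose $Z<x\le1/2$. Then $r/2<\|\theta+B_s\|<2r$ for all $s\le4r^2/k$. The unrestricted passage time
$$\tau^\circ=\inf\{s\ge0:\|\theta+B_s\|^2\le ks\}$$
thus lies in $[r^2/(4k),\,4r^2/k]\subset[s_0,16/k]$. Hence $\tau=\tau^\circ$ and $\|Y-\theta\|<xr$.

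For $\theta'$, use the Brownian motion $B'_s=\alpha OB_{s/\alpha^2}$. Then
$$\theta'+B'_{\alpha^2s}=\alpha O(\theta+B_s).$$
So $Z'=Z$, and the unrestricted passage time for $\theta'$ is $\alpha^2\tau^\circ$. On $\{Z<x\}$ the previous paragraph applies to both runs, which gives $Y'=\alpha OY$. ∎

The output is nonzero almost surely, since it either equals $\bar\theta$ or has norm at least $\sqrt{k\tau}$.

### B.3 Proof of Lemma 4

Put $m=c_0L$ and
$$G=\sum_{t\le n}\langle w,A_t\rangle\big(X_t-\langle\theta,A_t\rangle\big),\qquad V=\sum_{t\le n}\langle w,A_t\rangle^2.$$
For real $s$, the likelihood ratio of the first $n$ actions and rewards under $\theta+sw$ against $\theta$ is $e^{sG-s^2V/2}$. So the function
$$f(z)=\mathbb E_\theta\big[\mathbf 1_E\,e^{zG-z^2V/2}\big]$$
satisfies $f(s)=P_{\theta+sw}(E)$. Since $V\le m$ on $E$, we have $\mathbb E_\theta[\mathbf 1_Ee^{sG}]\le e^{ms^2/2}$ for all real $s$. Dominated convergence shows that $f$ is entire. Moreover,
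$$|f(x+iy)|\le\mathbb E_\theta\big[\mathbf 1_E\,e^{xG-x^2V/2+y^2V/2}\big]\le e^{my^2/2}.\tag{1}$$

Let $\kappa\in(0,1)$ be the harmonic measure of $[0,1]$, seen from $-1$, in the domain $\{|z|<2\}\setminus[0,1]$. The two-constants theorem [Ransford, 1995, Section 4.3] says that an entire function bounded by $\eta$ on $[0,1]$ and by $H$ on $|z|=2$ is bounded by $\eta^\kappa H^{1-\kappa}$ at $-1$. Apply it to $f-f(0)$ with $H=2e^{2m}$. For $c_0\le\kappa/4$,
$$|f(-1)-f(0)|\le2e^{2m}\eta^\kappa\le2e^{-\kappa L/2}.$$
This is at most $1/8$ if $L\ge L_0:=(2/\kappa)\log16$.

If $L<L_0$, combine (1) with Cauchy's estimate on circles of radius $m^{-1/2}$. This gives $|f'(x)|\le\sqrt{em}\le\sqrt{ec_0L_0}$ for real $x$. The bound is at most $1/8$ for a small enough absolute $c_0$. Integrating over $[-1,0]$ finishes the proof. ∎

## C Proof of Theorem 1

Suppose $\sim$ is not transitive. Choose unit vectors with $u\sim u''\sim u'$ and $u\not\sim u'$. By compactness, $g=\min_a(\Delta_u(a)+\Delta_{u'}(a))>0$. The triangle inequality gives $\mathrm{TV}(P_u,P_{u'})\le2\eta$, so Lemma 1 gives $R\ge g(1-2\eta)T/2$.

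Now suppose $\sim$ is transitive, so that it is an equivalence relation.

*Each class has a common optimal arm.* Let $u_1,\dots,u_{j+1}$ lie in one class, and assume inductively that the first $j$ have a common optimal arm. Choose positive weights $\alpha_i$ such that $y=\sum_{i\le j}\alpha_iu_i\ne0$. Then $\Delta_y=\sum_{i\le j}\alpha_i\Delta_{u_i}$, so the optimal arms of $y$ are exactly the common optimal arms of $u_1,\dots,u_j$. Since $y\sim u_1\sim u_{j+1}$, one of these arms is optimal for $u_{j+1}$. This proves the claim for finite subsets of a class. Compactness of $\mathbb A$ extends it to the whole class.

*There is a continuous rule that is constant on classes.* The relation $\sim$ is closed in $\mathbb S\times\mathbb S$, because $\mathbb A$ is compact. Hence the quotient $\mathbb S/{\sim}$ is compact Hausdorff and the quotient map $q$ is closed. Fix $\epsilon>0$. For each arm $a$, the complement of $q(\{u:\Delta_u(a)\ge\epsilon\})$ is open. These open sets cover the quotient, by the previous paragraph.

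Take a finite subcover, indexed by arms $a_1,\dots,a_J$, and pull back a subordinate partition of unity. We obtain continuous functions $g_1,\dots,g_J\ge0$ on $\mathbb S$ that sum to one and are constant on classes. They satisfy $\Delta_u(a_j)<\epsilon$ whenever $g_j(u)>0$.

*The demonstrator.* Run Algorithm 1, draw $j$ with probability $g_j(Y/\|Y\|)$, and commit to $a_j$. By Lemma 2 and uniform continuity, there is $k=k(\epsilon)$ such that the law of $j$ is within total variation $\epsilon$ of $(g_j(\theta/\|\theta\|))_j$ for all $\theta\in\Theta$. The action sequence is a function of $j$. So the leakage is at most $2\epsilon$ and the regret is at most $Ck(\epsilon)+6\epsilon T$. Let $\epsilon\to0$ slowly enough that $k(\epsilon)=o(T)$. ∎

## D Hiding Demonstrator Properties

### D.1 Proof of Lemma 3

The choice of $k$ gives $p(\rho/2)\le2^{d/2}e^{-L-d}\le\eta$. The actions in step 1 are deterministic. Let $\theta\sim\theta'$. There are two cases.

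*Both parameters lie in a vertex cone $N(v)$.* If $\|Y-\theta\|<\rho\|\theta\|/2$, then $\|Y\|\ge3\|\theta\|/4$, and so $\mathrm{dist}(Y,N(v))\le\rho\|Y\|$. The same holds for $\theta'$. Both runs thus produce one and the same action sequence with probability at least $1-\eta$.

*The parameters satisfy $\theta'=\alpha\theta$ with $\alpha>0$.* Use the coupling of Lemma 2 with $x=\rho/2$. With probability at least $1-\eta$, we have $Y'=\alpha Y$ and $\|Y\|,\|Y'\|\ge3/4$. The test in step 2 is scale invariant, so it has the same outcome in both runs. Also
$$\lambda\theta=\frac{3\theta}{2\|Y\|}=\frac{3\theta'}{2\|Y'\|}=\lambda'\theta'.$$
Given step 1, the law of the remaining actions depends only on the outcome of the test and on $\lambda\theta$. The two conditional laws therefore agree on this event. ∎

### D.2 Proof of Theorem 2

Let $R_\pi$ be the regret of $\pi$, let $n_0\le Ck$ be the length of step 1, and put $\varepsilon=\|Y-\theta\|/\|\theta\|$. Step 1 costs at most $4n_0$. The event $\varepsilon\ge1/4$ has probability at most $p(1/4)\le1/T$, so it contributes at most $4$. Suppose now that $\varepsilon<1/4$.

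If the algorithm commits to $v$, then $\mathrm{dist}(\theta/\|\theta\|,N(v))\le\varepsilon+2\rho$. Each later round costs at most $2\omega(\varepsilon+2\rho)$.

Otherwise $\|\lambda\theta\|=3\|\theta\|/(2\|Y\|)\in[6/5,2]$. Hence $\lambda\theta\in\Theta$ and $\Delta_\theta\le2\Delta_{\lambda\theta}$. Each action is repeated four times, so step 3 has conditional expected cost at most $8R_\pi$. Altogether,
$$R(\theta)\le4n_0+4+8R_\pi+2T\,\mathbb E\big[\omega(\varepsilon+2\rho)\mathbf 1\{\varepsilon<1/4\}\big].\tag{2}$$

If $\eta\le1/T$, then $\varepsilon<\rho/2$ except with probability $1/T$. The expectation in (2) is then at most $\omega(3\rho)+2/T$.

If $\omega$ is doubling, use $\Pr(j\rho/2\le\varepsilon<1/4)\le e^{-j^2}$ for integers $j\ge0$, which follows from Lemma 2 and $L\ge1$. The expectation is at most
$$\sum_{j\ge0}e^{-j^2}\omega\big((j+3)\rho\big)\le K\omega(\rho)\sum_{j\ge0}e^{-j^2}(j+3)^{\log_2K}\le C\omega(\rho).$$

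Given $\rho'\in(0,1]$, take $\rho=\rho_0\rho'$, so that $3\rho\le\rho'$. In both cases, (2) is at most $C(R_\pi+L/\rho'^2+T\omega(\rho')+\log T)$. Apply Lemma 3 and take infima over $\pi$ and $\rho'$. ∎

## E Lower Bound Proofs

### E.1 Proof of Lemma 5

Let $n=\min\{T,\max\{1,\lfloor c_0dL/4\rfloor\}\}$, and consider the demonstrator under $\theta=0$. Since $\|A_t\|\le1$, some coordinate $i$ has $\mathbb E_0\sum_{t\le n}\langle e_i,A_t\rangle^2\le n/d$. By Markov's inequality, for one of the two signs $u=\pm e_i$, the event
$$E=\Big\{\sum_{t\le n}\langle u,A_t\rangle^2\le\frac{4n}d,\quad\sum_{t\le n}\langle u,A_t\rangle\le0\Big\}$$
has $P_0(E)\ge3/8$.

If $n=1$, then $P_u(E)=P_0(E)$, because the first action precedes all rewards. Otherwise $4n/d\le c_0L$. The parameters $(1+s)u$ with $s\in[0,1]$ lie in $\Theta$ and share their optimal arms. Lemma 4 with $\theta=w=u$ then gives $P_u(E)\ge1/4$.

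On $E$ we have $\sum_{t\le n}\Delta_u(A_t)\ge n\mu^*(u)\ge nb$. Hence $R\ge nb/4$, and $n\ge\min\{T,c_0dL/8\}$. ∎

### E.2 Proof of Lemma 6

There are finitely many vertices, so it suffices to treat one vertex $v$. Fix $z$ such that the closed unit ball about $z$ lies in $N(v)$. Put
$$D=3\|z\|/b,\qquad s_1=1/(3D),\qquad\rho_1=\min\{b/4,\ s_1/2\}.$$
Let $\rho\le\rho_1$. Let $u\in\mathbb S$ and $y\in N(v)$ satisfy $\|u-y\|\le\rho$. We bound $T\Delta_u(v)$.

*Step 1: a segment from $u$ into the cone.* Since $\langle y,v\rangle=\mu^*(y)\ge b\|y\|$, we have $\langle u,v\rangle\ge b(1-\rho)-\rho\ge b/2$. Define
$$\beta=\frac{\langle z,v\rangle}{\langle u,v\rangle},\qquad w=z-\beta u,\qquad\theta_s=\tfrac32(u+sw).$$
Then $\langle w,v\rangle=0$, $0<\beta\le D$ and $\|w\|\le D$. It follows that $\theta_s\in\Theta$ for $0\le s\le s_1$. We also have
$$u+sw=(1-s\beta)y+sz+(1-s\beta)(u-y).$$
The first term lies in $N(v)$, the ball of radius $s$ about the second lies in $N(v)$, and the third has norm at most $\rho$. So for $\rho\le s\le s_1$, the ball of radius $s-\rho$ about $u+sw$ lies in $N(v)$. These $\theta_s$ all have optimal arm $v$ and optimal reward $\frac32\langle u,v\rangle$.

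*Step 2: deep inside the cone, the actions stay near $v$.* If the ball of radius $r$ about $\theta$ lies in $N(v)$, then $\Delta_\theta(a)\ge r\|a-v\|$. This follows by comparing $a$ with $v$ under $\theta+r(a-v)/\|a-v\|$. Hence $\Delta_{\theta_{s_1}}(a)\ge s_1\|a-v\|/2$.

Let $S=\sum_{t\le T}\|A_t-v\|$ and $E=\{S\le48DR\}$. We have $\mathbb E_{\theta_{s_1}}S\le6DR$, so $P_{\theta_{s_1}}(E)\ge7/8$. The leakage bound then gives $P_{\theta_\rho}(E)\ge5/8$.

*Step 3: continuation out of the cone.* Put $w'=\frac32\rho w$. Since $w'\perp v$ and $\|A_t-v\|\le2$, on $E$ we have
$$\sum_t\langle w',A_t\rangle^2\le\tfrac94\rho^2D^2\cdot2S\le216D^3\rho^2R.$$
This is at most $c_0L$ when $\rho^2R\le c_1L$, with $c_1=c_0/(216D^3)$. The segment from $\theta_\rho$ to $\theta_\rho+w'=\theta_{2\rho}$ lies in $N(v)\cap\Theta$, and $\theta_\rho-w'=3u/2$. Lemma 4 gives $P_{3u/2}(E)\ge1/2$.

*Step 4: the resulting regret.* On $E$,
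$$\sum_t\Delta_{3u/2}(A_t)\ge\sum_t\Delta_u(A_t)\ge T\Delta_u(v)-48DR.$$
Therefore $T\Delta_u(v)\le(2+48D)R$. Maximize over $u$. ∎

### E.3 Proof of Theorem 3

Consider any demonstrator with leakage at most $\eta$. Its regret satisfies $R\ge R_T^*$, and Lemma 5 gives $R\ge c\min\{T,L\}>0$. If there is no vertex, then $\Phi=L$ and the lower bound follows.

Otherwise set $\rho=\sqrt{c_1L/R}$. If $\rho\le\rho_1$, Lemma 6 gives $\Phi\le L/\rho^2+T\omega(\rho)\le CR$.

If $\rho>\rho_1$, Lemma 6 gives $T\omega(\rho_1)\le CR$. Here $\omega(\rho_1)>0$. Indeed, $N(v)\cap\mathbb S$ is a nonempty proper closed subset of a connected space, so some unit vector lies outside $N(v)$ and within $\rho_1$ of it. Hence $R\ge cT$.

Finally, if $\eta\le1/T$, then $\log T\le L\le\Phi$. Theorem 2 and the bound $R_T(\eta)\le4T$ give the matching upper bound. ∎

## F Proofs for the Examples

### F.1 Proof of Theorem 4

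On the sphere, $\Delta_\theta(a)=\frac12\|\theta\|\,\big\|a-\theta/\|\theta\|\big\|^2$.

*Upper bound.* We may assume $d\sqrt T\le T$. Let $\pi$ play each coordinate vector $\lceil\sqrt T\rceil$ times and then commit to the direction of the least-squares estimate $\hat\theta$. The committed arm has gap at most $2\|\hat\theta-\theta\|^2$, so $R_\pi\le Cd\sqrt T$. Apply Lemma 3 and (2) with $\rho=1/4$, $\omega=0$ and $n_0=4dk$. The regret is at most $Cd(\sqrt T+L+d+\log T)$, and $d+\log T\le2\sqrt T$.

*Lower bound.* Lemma 5 with $b=1$ gives $R\ge c\min\{T,dL\}$. It remains to check the known bound $c\min\{T,d\sqrt T\}$ on our set $\Theta$. We use the standard hypercube argument [Lattimore and Szepesvári, 2020, Chapter 24].

Let $\epsilon^2=\min\{1/d,T^{-1/2}\}$. For signs $\sigma_2,\dots,\sigma_d$, put $\theta^\sigma=e_1+\epsilon\sum_{i\ge2}\sigma_ie_i\in\Theta$, and let $u^\sigma$ be its direction. For $i\ge2$ we have $\epsilon^2/2\le(u_i^\sigma)^2\le\epsilon^2$. Define
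$$Q_i(\sigma)=\mathbb E_{\theta^\sigma}\sum_t(A_{t,i}-u_i^\sigma)^2,\qquad\text{so that}\qquad R\ge\tfrac12\sum_{i\ge2}Q_i(\sigma).$$

Let $\sigma'$ be $\sigma$ with sign $i$ flipped. If $Q_i(\sigma)\le T\epsilon^2$, the chain rule gives
$$\mathrm{KL}(P_{\theta^\sigma}\,\|\,P_{\theta^{\sigma'}})\le2\epsilon^2\,\mathbb E_{\theta^\sigma}\sum_tA_{t,i}^2\le4\epsilon^2\big(Q_i(\sigma)+T\epsilon^2\big)\le8.$$
The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. Since $(x-u_i^\sigma)^2+(x+u_i^\sigma)^2\ge\epsilon^2$ for all $x$, the argument of Lemma 1 yields
$$Q_i(\sigma)+Q_i(\sigma')\ge\tfrac12e^{-8}T\epsilon^2.$$
This also holds trivially if $Q_i(\sigma)>T\epsilon^2$. Averaging over $\sigma$ and summing over $i$ gives $R\ge c(d-1)T\epsilon^2\ge c'\min\{T,d\sqrt T\}$ for every demonstrator. ∎

### F.2 Proof of Corollary 1

Both sets satisfy Assumption 1. If $\omega(\rho)\asymp\min\{\rho^q,1\}$, then $\omega$ is doubling. Balancing the two terms of $\Phi$ gives, for $L\le T$,
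$$\Phi\asymp T^{2/(2+q)}L^{q/(2+q)}.$$

The vertices of the lens are its two tips. For a direction at a small angle $\phi$ outside the cone of a tip, the distance to the cone is $\sin\phi$ and the gap of the tip is $1-\cos\phi$. So $q=2$. The optimal arm $a^*(\theta)$ is a Lipschitz function of the direction of $\theta$, which gives
$$\Delta_\theta(a^*(\hat\theta))\le\langle\theta-\hat\theta,\ a^*(\theta)-a^*(\hat\theta)\rangle\le C\|\hat\theta-\theta\|^2.$$
Explore-then-commit with order $\sqrt T$ exploration rounds therefore shows $R_T^*\le C\sqrt T$.

The ball with a spike has the single vertex $e_1$, with $N(e_1)=\{\theta:\theta_1\ge\|\theta\|/2\}$. At a small angle $\phi$ outside this cone, the gap of $e_1$ is $1/2-\cos(\pi/3+\phi)\asymp\phi$. So $q=1$. An arm that is optimal for $\hat\theta$ has gap at most $2\|\hat\theta-\theta\|$, so explore-then-commit shows $R_T^*\le CT^{2/3}$.

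In both cases $R_T^*+\log T\le C\Phi$. Apply Theorems 2 and 3. ∎

### F.3 Proof of Theorem 5

Constants here depend only on $d$. The optimal arms for $u\in\mathbb S$ are its nearest arms, so
$$\tfrac12\|a-u\|^2-\tfrac12\gamma^2\le\Delta_u(a)\le\tfrac12\|a-u\|^2.\tag{3}$$

*Upper bound.* For $\gamma\le1/(2\sqrt d)$, arms nearest to $e_1,\dots,e_d$ form a basis with $\|M^{-1}\|\le2$. Algorithm 1 thus uses at most $Ck$ rounds. Run it with $k=\lceil64(L+d)+\sqrt T\rceil$, so that $p(1/2)\le\eta/2$. Then commit to an optimal arm for
$$U=Y/\|Y\|+\nu\zeta,\qquad\nu=2\gamma/\eta,\qquad\zeta\sim\mathcal N(0,I).$$

If $\theta\sim\theta'$, their directions are within $2\gamma$ of each other. Hence $\theta'=\alpha O\theta$ for a rotation $O$ with $\|O-I\|\le2\gamma$. By Lemma 2, the directions of $Y$ and $Y'$ are within $2\gamma$ except with probability $\eta/2$. Gaussians with covariance $\nu^2I$ and means within $2\gamma$ have total variation at most $\gamma/\nu=\eta/2$. So the leakage is at most $\eta$.

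Let $u=\theta/\|\theta\|$. Integrating the tail bound of Lemma 2 gives $\mathbb E\big\|Y/\|Y\|-u\big\|^2\le C/k$. The committed arm is within $\gamma+2\|U-u\|$ of $u$. By (3), the regret is at most
$$C\big(k+T/k+T\gamma^2/\eta^2\big)\le C\big(\sqrt T+L+T\gamma^2/\eta^2\big).$$

*Lower bound.* We have $\mu^*(u)\ge1-\gamma^2/2\ge1/2$ on $\mathbb S$. Lemma 5 with $b=1/2$ gives $R\ge c\min\{T,L\}$.

Take a great-circle arc of length $\ell\le1$ with endpoints $u,u'$. The arms that are optimal somewhere on it lie within $\gamma$ of the arc and are $\gamma$-separated. A volume bound shows that their number $J$ is at most $C_2(1+\ell/\gamma)$. Their closed normal cones cover the connected arc, so $u$ and $u'$ are joined by a chain of at most $J$ related pairs. Thus $\mathrm{TV}(P_u,P_{u'})\le J\eta$.

Take $\gamma_0\le1/8$, $\eta_0\le1/(32C_2)$ and $\ell=\min\{1,\gamma/(4C_2\eta)\}$. Then $J\eta\le1/2$ and $\ell\ge8\gamma$. By (3) and $\|u-u'\|\ge\ell/2$,
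$$\Delta_u(a)+\Delta_{u'}(a)\ge\tfrac14\|u-u'\|^2-\gamma^2\ge\ell^2/32.$$
Lemma 1 gives $R\ge T\ell^2/128\ge cT\min\{1,\gamma^2/\eta^2\}$.

In particular, $R\ge T\gamma^2/2$. By (3), the same policy has regret at most $R+T\gamma^2\le3R$ when viewed as a demonstrator on the whole sphere. The hypercube bound of Appendix F.1 then gives $R\ge c\sqrt T$. The three lower bounds together prove the theorem. ∎
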